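\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The cost of kernel-based Schr{\"o}dinger bridges to singular targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the value of the Schr{\"o}dinger bridge problem with a Gaussian maximum mean discrepancy penalty of weight $\lambda$ diverges when the target is singular. The rate is not determined by the dimension of the target. It is $\frac{d-k}{2}\log\lambda$ on $k$-dimensional algebraic sets. It is only of order $\log\log\lambda$ on self-similar sets that lie in no hyperplane, and on certain arbitrarily small $C^s$ perturbations of algebraic graphs, for any finite $s$. On the real line we compute the value up to a bounded error for every doubling measure on a uniformly perfect set. For a self-similar Cantor measure it equals $2\beta^{-1}(\chi-h)(\log\log\lambda-\log\log\log\lambda)+O(1)$, where $\chi$ is the Lyapunov exponent, $h$ the entropy, and $\beta$ the cross entropy with respect to harmonic measure. We also find, up to a bounded error, the maximal entropy of a density that shares $n$ moments with such a measure.
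\end{abstract}

\section{Introduction}\label{sec:1}

Let $P$ be the law on $C([0,1],\R^d)$ of a nondegenerate diffusion with initial distribution $\mu_0$, and let $\mu_1$ be a probability measure on $\R^d$. With $H$ the relative entropy and $Q_t$ the marginal of $Q$ at time $t$, Schr{\"o}dinger's problem is
\begin{equation}\tag{S}
 H^*:=\inf\{H(Q|P): Q_0=\mu_0,\ Q_1=\mu_1\}.
\end{equation}
Nakano \cite{nak} replaces the terminal constraint by the penalty $\lambda\gamma(Q_1,\mu_1)^2$, where $\gamma$ is a maximum mean discrepancy (MMD). He proves that the value $J^*_\lambda$ of the resulting control problem tends to $2H^*$ as $\lambda\to\infty$, provided that $\mu_1$ has a positive density with finite entropy and variance. This paper asks how fast $J^*_\lambda$ diverges when $\mu_1$ is singular, and which feature of $\mu_1$ the rate measures.

The question comes from the experiments in \cite{nak}. They use the Gaussian kernel, weights up to $\lambda=2\times10^7$, and a target drawn along two crescents in the plane. Whether one regards this target as a finite set or as a curve, $H^*$ is infinite.

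Let us recall what is known. Garg et al.~\cite{gzz} and Ma et al.~\cite{mtx} study soft terminal constraints for targets with densities. Boutayeb and Missaoui \cite{bm} use a Sinkhorn penalty and show that the value diverges for singular targets; their rates concern reachable targets. The closest result is due to Jiang et al.~\cite{jxz}. For quadratic transport penalties of weight $1/\varepsilon$ on two finitely supported marginals, they expand the value as $-d\log\varepsilon+\mathrm{const}+o(1)$. In the related moment problem, the failure of entropy maximization for singular measures is the starting point of Budi\v{s}i\'c and Putinar \cite{bp}. We know of no earlier rate for a singular continuous measure in either problem.

In view of \cite{jxz} one might expect $J^*_\lambda$ to be proportional to $\log\lambda$ times the codimension of $\mu_1$. For the Gaussian kernel we find the following.
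\begin{itemize}
\item The expectation is correct on algebraic sets, such as finite sets, circles and circular crescents (Theorem \ref{thm:alg}).
\item On sets that are \emph{nowhere flat}, the cost is exponentially smaller, of order $\log\log\lambda$ (Theorem \ref{thm:rough}). This class contains self-similar sets and also manifolds of any finite smoothness. For a generic $C^\infty$ graph there is no growth rate at all (Corollary \ref{cor:generic}).
\item On the line, our main result (Theorem \ref{thm:line}) gives $J^*_\lambda$ up to $O(1)$. The bridge pays for resolving the target into intervals of \emph{harmonic measure} $\log\log\lambda/\log\lambda$. As a consequence, the leading constant for Cantor measures is not even a bi-Lipschitz invariant (Corollary \ref{cor:cantor}).
\end{itemize}

The reason is that the penalty fixes the moments of $Q_1$ up to a degree of order $\log\lambda/\log\log\lambda$. On an algebraic set, one polynomial already confines the mass, and Theorem \ref{thm:alg} follows quickly. The other results require control of the growth of polynomials near the support, and here we use several earlier ideas. For Theorem \ref{thm:rough} we adapt the simplex lemma of Logunov \cite{log} and the cone splitting argument of Cheeger et al.~\cite{cnv} to plurisubharmonic functions and anisotropic dilations. That a smooth curve can be non-pluripolar was discovered by Diederich and Forn{\ae}ss \cite{df}. For Theorem \ref{thm:line} we need inequalities of the kind proved for doubling weights by Mastroianni and Totik \cite{mt} on intervals and by Varga \cite{var} on arcs. We derive them on Cantor sets by discretizing the equilibrium measure, as in Totik \cite{tot}, and by using a maximal function of Peetre's type \cite{pee}.

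Section \ref{sec:2} relates the Gaussian MMD to moments. Section \ref{sec:3} sets up the control problem and states the theorems, and Section \ref{sec:4} gives examples. The proofs of the theorems are in Section \ref{sec:5}.

Finally we fix notation. We write $B(x,r)$ for the closed ball, $E_r$ for the closed $r$-neighborhood of $E\subset\R^d$, $|E|$ for Lebesgue measure, and $\|p\|_E=\max_E|p|$. The positive constants $c,C$ may change from line to line. They do not depend on $\lambda$, on $n$, or on the points, radii and polynomials under consideration. We write $f\asymp g$ if $cg\le f\le Cg$. Throughout, $\lambda$ is large and
\[
 \Lambda:=\frac{\log\lambda}{\log\log\lambda}.
\]

\section{Gaussian embeddings and moments}\label{sec:2}

We work with the kernel used in the experiments of \cite{nak}:
\begin{enumerate}
\item[(A1)] $K(x,y)=e^{-\alpha|x-y|^2}$ for some $\alpha>0$.
\end{enumerate}
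Let $\tilde\mu$ be the characteristic function of $\mu$ and $\rho$ the density of $N(0,2\alpha I_d)$. The MMD is given by
\begin{equation}\label{eq:mmd}
 \gamma(\nu,\mu)^2=\iint K(x,y)(\nu-\mu)(dx)(\nu-\mu)(dy)=\int|\tilde\nu(\xi)-\tilde\mu(\xi)|^2\rho(\xi)d\xi .
\end{equation}
It is a bounded metric for weak convergence (Proposition 2.1 in \cite{nak}). Expanding $e^{2\alpha x\cdot y}$ in a power series, we get the sum over multi-indices
\begin{equation}\label{eq:mom}
 \gamma(\nu,\mu)^2=\sum_{j}\frac{(2\alpha)^{|j|}}{j!}\left(\int x^je^{-\alpha|x|^2}(\nu-\mu)(dx)\right)^2 .
\end{equation}
Thus a small MMD forces weighted moments to be close. In the other direction, we shall produce a small MMD by smoothing a measure and then restoring its moments.

\begin{prop}\label{prop:correct}
Let $\mu$ be a probability measure with compact support $E$, and let $\varrho:E\to(0,1]$ be continuous. Let $\bar\mu$ be the law of $Y+\varrho(Y)U$, where $Y\sim\mu$ and $U$ is independent and uniform on $B(0,1)$. Suppose that
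\begin{equation}\label{eq:osc}
 \int\max_{|z-x|\le\varrho(x)}|p(z)-p(x)|\,\mu(dx)\le\frac14\int|p|\,d\mu
\end{equation}
for all real polynomials $p$ of degree at most $n$, where $n\ge1$. Then some probability measure $\nu\le2\bar\mu$ has the same moments as $\mu$ up to degree $n$. Moreover, $\lambda\gamma(\nu,\mu)^2\le1$ if $n\ge2\Lambda$ and $\lambda$ is large.
\end{prop}
\begin{proof}
By \eqref{eq:osc}, $|\int p\,d(\mu-\bar\mu)|\le\frac14\int|p|d\mu\le\frac13\int|p|d\bar\mu$. The Hahn--Banach theorem in $L^1(\bar\mu)$ gives $g$ with $|g|\le1/3$ and $\int p\,d(\mu-\bar\mu)=\int pg\,d\bar\mu$ for all such $p$. Put $\nu=(1+g)\bar\mu$.

Each monomial of $\sum_{j\le n}(-\alpha|x-y|^2)^j/j!$ has degree at most $n$ in $x$ or in $y$, so it integrates to zero against $(\nu-\mu)^{\otimes2}$. Both measures are carried by $E_1$. Hence $\gamma(\nu,\mu)^2\le C^n/n!$, which is at most $\lambda^{-2+o(1)}$ for $n\ge2\Lambda$.
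\end{proof}

\section{Kernel-based bridges to singular targets}\label{sec:3}

\subsection{Reduction to the terminal law}

On a filtered probability space with measure $\mathbb P$ and Brownian motion $W$, let
\[
 dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0\sim\mu_0,
\]
and let $P$ be the law of $X$. We keep the hypotheses of \cite{nak}, except for the one on the target.
\begin{enumerate}
\item[(A2)] $\mu_0$ has a positive density and a finite second moment. The support $E$ of $\mu_1$ is compact.
\item[(A3)] $b$ and $\sigma$ are bounded, Borel, and uniformly Lipschitz in $x$. The matrix $\sigma\sigma^{\mathsf T}$ is uniformly elliptic and of class $C^1_b$, with H{\"o}lder continuous spatial derivatives.
\end{enumerate}
Conditions (A1)--(A3) are in force from now on. By Aronson's estimates \cite{aro}, the transition density from time $0$ to time $1$ satisfies
\begin{equation}\label{eq:aronson}
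 ce^{-C|x-y|^2}\le\mathsf p(x,y)\le C .
\end{equation}
In particular, $P_1$ has a bounded density.

Let $\mathcal U$ consist of the Borel feedback controls $u$, continuous for $t<1$, such that $\int_0^1|u(t,X_t)|^2dt<\infty$ a.s.\ and the stochastic exponential of $\int u(t,X_t)^{\mathsf T}dW_t$ at time $1$ has mean one. This exponential is the density of a probability measure $\mathbb Q^u$. With $\nu^u$ the law of $X_1$ under $\mathbb Q^u$, the control problem of \cite{nak} is
\begin{equation}\tag{C$_\lambda$}
 J^*_\lambda:=\inf_{u\in\mathcal U}J_\lambda(u),\qquad
 J_\lambda(u)=\Ex_{\mathbb Q^u}\int_0^1|u(t,X_t)|^2dt+\lambda\gamma(\nu^u,\mu_1)^2 .
\end{equation}
We call the first term the energy of $u$.

\begin{lem}\label{lem:red}
\textup{(i)} For $u\in\mathcal U$ and bounded Borel $\phi$,
\[
 J_\lambda(u)\ge2\int\phi\,d\nu^u-2\log\int e^\phi dP_1+\lambda\gamma(\nu^u,\mu_1)^2 .
\]
\textup{(ii)} If a probability measure $\nu$ on $E_1$ has a bounded density $f$, then
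\[
 J^*_\lambda\le2\int f\log f\,dx+\lambda\gamma(\nu,\mu_1)^2+C,
\]
where $C$ does not depend on $\nu$.
\end{lem}
\begin{proof}
If the energy is finite, it equals $2H(\mathbb Q^u|\mathbb P)$ by Girsanov's theorem. So (i) follows from the variational formula for relative entropy.

For (ii), let $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon N(0,I_d)$. Its density $f_\varepsilon$ is positive and has finite entropy and variance. For such a target, Theorem 3.1 in \cite{nak} provides $u_j\in\mathcal U$ with $\gamma(\nu^{u_j},\nu_\varepsilon)\to0$ whose energies tend to twice the value of (S). The measure $Q$ with $dQ/dP=f_\varepsilon(X_1)/\mathsf p(X_0,X_1)$ has marginals $\mu_0$ and $\nu_\varepsilon$. By \eqref{eq:aronson}, that value is therefore at most $\int f_\varepsilon\log f_\varepsilon+C$. Now use the convexity of $t\log t$ and let $\varepsilon\to0$.
\end{proof}

\subsection{Growth of the value}

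We begin with algebraic targets.

\begin{thm}\label{thm:alg}
Suppose that $E$ lies in a real algebraic set of dimension $k<d$, and that $\mu_1(B(x,r))\le Cr^k$ for all $x$ and $r>0$. Then
\[
 \lim_{\lambda\to\infty}\frac{J^*_\lambda}{\log\lambda}=\frac{d-k}{2}.
\]
\end{thm}

To describe the opposite situation, let $1\le k\le d$ and write $x=(x',x'')\in\R^k\times\R^{d-k}$. Let $s>1$ be a non-integer. Let $\psi:\R^k\to\R^{d-k}$ be of class $C^s$, that is, its derivatives of order $\lfloor s\rfloor$ are locally H{\"o}lder with exponent $s-\lfloor s\rfloor$. Denote by $T_x$ its Taylor polynomial of degree $\lfloor s\rfloor$ at $x'$.

\begin{defn}\label{def:flat}
We say that $E$ is \emph{nowhere flat} if $E=\{(x',\psi(x')):x'\in F\}$ for some such $k,s,\psi$ and a compact $F\subset\R^k$, and
\[
 \max_{y'\in F\cap B(x',r)}|e'\cdot(y'-x')|\ge cr,\qquad
 \max_{y'\in F\cap B(x',r)}|e''\cdot(\psi(y')-T_x(y'))|\ge cr^s
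\]
for all $x\in E$, $0<r\le1$, and all unit vectors $e'\in\R^k$, $e''\in\R^{d-k}$.
\end{defn}

For $k=d$ we have $E=F$, the value of $s$ is irrelevant, and only the first inequality remains. This is the geometric condition of Jonsson et al.~\cite{jsw}. For $k=d=1$ it says that $E$ is uniformly perfect. For $k<d$, the set may be a manifold, but it must leave its Taylor approximations as fast as its smoothness permits.

\begin{thm}\label{thm:rough}
Suppose that $E$ is nowhere flat, and that $|E_r|\le Cr^c$ and $\mu_1(B(x,r))\ge cr^C$ for $x\in E$ and $0<r\le1$. Then
\[
 J^*_\lambda\asymp\log\log\lambda .
\]
\end{thm}

Now let $d=1$ and let $E$ be uniformly perfect. Denote by $\omega$ the equilibrium measure of $E$, which is the harmonic measure of $\C\setminus E$ seen from infinity. It has no atoms. For real $n\ge1$ and $x\in\R$ put
\begin{equation}\label{eq:rn}
 r_n(x)=\min\{r:\omega(B(x,r))=1/n\},\qquad
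 \Sigma_n=\int\log\frac{\mu_1(B(x,r_n(x)))}{r_n(x)}\,\mu_1(dx).
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:line}
Suppose that $E\subset\R$ is uniformly perfect and that $\mu_1$ is doubling, i.e., $\mu_1(B(x,2r))\le C\mu_1(B(x,r))$ for $x\in E$ and $r>0$. Then, as $\lambda\to\infty$,
\begin{equation}\label{eq:main}
 J^*_\lambda=2\Sigma_\Lambda+O(1).
\end{equation}
Moreover, as $m\to\infty$,
\begin{equation}\label{eq:maxent}
 \inf\left\{\int f\log f\,dx:\ f\ge0,\ \int x^jf\,dx=\int x^jd\mu_1,\ 0\le j\le m\right\}=\Sigma_m+O(1).
\end{equation}
\end{thm}

The three theorems are proved in Section \ref{sec:5}. We do not identify the constant in Theorem \ref{thm:rough} for $d\ge2$, and we do not treat real-analytic manifolds that are not algebraic.

\section{Examples}\label{sec:4}

\subsection{Crescents and their perturbations}

By Theorem \ref{thm:alg}, a fixed empirical measure costs $(\frac d2+o(1))\log\lambda$. Normalized arc length on two circles, or on two circular crescents, in the plane costs $(\frac12+o(1))\log\lambda$. We show that such rates are unstable.

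Let $1\le k<d$. For a map $\psi$ from $[0,1]^k$ to $\R^{d-k}$, let $\mu^\psi$ be the law of $(Y,\psi(Y))$ with $Y$ uniform on the cube. For a non-integer $s>1$, let $\psi_1$ be the Weierstrass-type map whose $i$-th component is
\[
 \sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ d-k)}2^{-js}\cos(2^jx_1).
\]
It is periodic and of class $C^s$.

\begin{prop}\label{prop:weier}
Let $\psi=\psi_0+\varepsilon\psi_1$, where $\psi_0$ is $C^\infty$ and $\varepsilon\ne0$. Then $J^*_\lambda\asymp\log\log\lambda$ for $\mu_1=\mu^\psi$.
\end{prop}
\begin{proof}
All hypotheses of Theorem \ref{thm:rough} are clear except the second inequality in Definition \ref{def:flat}. It suffices to check it for small $r$. Since $\psi_0$ contributes $o(r^s)$, we may take $\psi=\psi_1$.

Let $R(y_1)=e''\cdot(\psi_1-T_x)(y')$, so that $|R(t)|\le C|t-x_1|^s$ on $\R$. For $r\le1/2$, choose an interval $\Delta\subset[0,1]$ of length $r$ with endpoint $x_1$, and let $t_0$ be its midpoint. Choose $i$ with $|e''_i|\ge d^{-1/2}$. Given $L\ge1$, let $j\ge1$ be the least integer with $j\equiv i$ and $2^jr\ge L$. Then $2^{-j}\ge2^{-d}r/L$.

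Take a Schwartz function $\eta$ such that $\hat\eta(\xi)=\int e^{-\mathrm i\xi t}\eta(t)dt$ is supported in $(1/2,2)$ and $\hat\eta(1)=1$. It annihilates polynomials and all but one of the cosines, so
\[
 \tfrac12|e_i''|2^{-js}=\left|\int R(t_0+2^{-j}t)\eta(t)dt\right|
 \le C\max_\Delta|R|+C2^{-js}\int_{|t|>L/2}|t|^s|\eta(t)|dt .
\]
Fixing $L$ large gives $\max_\Delta|R|\ge cr^s$.
\end{proof}

\begin{cor}\label{cor:generic}
For a residual set of $\psi\in C^\infty([0,1]^k,\R^{d-k})$, the target $\mu^\psi$ satisfies
\[
 \limsup_{\lambda\to\infty}\frac{J^*_\lambda}{\log\lambda}=\frac{d-k}2,\qquad
 \liminf_{\lambda\to\infty}\frac{J^*_\lambda}{(\log\log\lambda)^2}=0 .
\]
\end{cor}
\begin{proof}
The upper limit never exceeds $(d-k)/2$, by \eqref{eq:upper} below. Since $\gamma$ is a bounded metric, $J^*_\lambda$ is continuous in $\psi$ for the uniform norm. For $j\ge3$, consider the set of $\psi$ with $J^*_\lambda>(\frac{d-k}2-\frac1j)\log\lambda$ for some $\lambda>j$, and the set with $J^*_\lambda<(\log\log\lambda)^2/j$ for some $\lambda>j$. Both are open. The first contains all polynomials by Theorem \ref{thm:alg}, so it is dense. To see that the second is dense, apply Proposition \ref{prop:weier} with $s$ large and $\varepsilon$ small, fix a large $\lambda$, and then replace $\psi_1$ by a long partial sum. Intersecting over $j$ gives the claim.
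\end{proof}

\subsection{Self-similar targets}

Let $\mu_1$ be a self-similar measure on $\R^d$ with positive weights. Suppose that $E$ lies in no hyperplane and has similarity dimension less than $d$. For $x\in E$ and $r\le1$, the ball $B(x,r)$ contains a piece of $E$ similar to $E$, with ratio at least $cr$ and mass at least $cr^C$. Also the upper box dimension of $E$ is less than $d$. Hence $J^*_\lambda\asymp\log\log\lambda$ by Theorem \ref{thm:rough}.

On the line we can be precise. Let $S_1,\dots,S_m$, $m\ge2$, be similarities with ratios $\rho_i\in(0,1)$ that map $[0,1]$ onto disjoint subintervals of $[0,1]$. Let $\mu_1$ be the self-similar measure with weights $p_i>0$. For a word $\mathbf i=i_1\cdots i_j$, let $S_{\mathbf i}=S_{i_1}\circ\cdots\circ S_{i_j}$ and $I_{\mathbf i}=S_{\mathbf i}[0,1]$, and let $p_{\mathbf i},\rho_{\mathbf i}$ be the corresponding products. Put
\[
 \chi=-\sum_ip_i\log\rho_i,\qquad h=-\sum_ip_i\log p_i,\qquad
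 \beta=-\lim_{j\to\infty}\frac1j\sum_{|\mathbf i|=j}p_{\mathbf i}\log\omega(I_{\mathbf i}).
\]

\begin{cor}\label{cor:cantor}
The limit $\beta$ exists, $h\le\beta\le\chi$, and $\Sigma_n=\beta^{-1}(\chi-h)\log n+O(1)$. Consequently,
\[
 J^*_\lambda=\frac{2(\chi-h)}{\beta}\,(\log\log\lambda-\log\log\log\lambda)+O(1).
\]
There are two such measures on the same set $E$, one the image of the other under a bi-Lipschitz map of $E$, for which the leading constants differ.
\end{cor}

The proof is in Section \ref{sec:cantor}.

\section{Proofs of the theorems}\label{sec:5}

In this section we write $\mu=\mu_1$. Suppose that $\mu(B(x,r))\le Cr^k$, and let $\nu$ be the convolution of $\mu$ with the uniform law on $B(0,r)$. Its density is at most $Cr^{k-d}$. Also $|\tilde\nu(\xi)-\tilde\mu(\xi)|\le r^2|\xi|^2$, so $\gamma(\nu,\mu)\le Cr^2$. Lemma \ref{lem:red} (ii) with $r=\lambda^{-1/4}$ gives
\begin{equation}\label{eq:upper}
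 J^*_\lambda\le\frac{d-k}2\log\lambda+C .
\end{equation}
With $k=0$ this applies to every target. Choose $u_\lambda$ with $J_\lambda(u_\lambda)\le J^*_\lambda+1$, and put $\nu_\lambda=\nu^{u_\lambda}$. Then for large $\lambda$,
\begin{equation}\label{eq:close}
 \gamma_\lambda:=\gamma(\nu_\lambda,\mu)\le\lambda^{-1/3}.
\end{equation}
In particular, $\nu_\lambda\to\mu$ weakly.

\subsection{Algebraic targets}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Only the lower bound remains. Let $Z\supset E$ be the algebraic set. At each point of $Z$ outside an algebraic subset of smaller dimension, there are $d-k$ polynomials that vanish on $Z$ and have independent gradients \cite[Section 3.3]{bcr}. The exceptional subset has zero $k$-dimensional Hausdorff measure, so it is $\mu$-null.

Given $\varepsilon>0$, we can thus find a bounded open set $O$ with $\mu(O)>1-\varepsilon$ that is a finite union of balls, on each of which $d-k$ such polynomials form part of a bi-Lipschitz coordinate system. Let $q$ be the sum of the squares of all these polynomials, and let $g=qe^{-\alpha|x|^2}$. Integration in these coordinates gives
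\[
 \int_Oe^{-\sqrt\lambda g}dx\le C\lambda^{-(d-k)/4}.
\]
Since $g=0$ on $E$, \eqref{eq:mom} gives $\int g\,d\nu_\lambda\le C\gamma_\lambda$. The function $\phi=\frac{d-k}4(\log\lambda)1_O-\sqrt\lambda g$ is bounded and satisfies $\int e^\phi dP_1\le C$. By Lemma \ref{lem:red} (i),
\[
 J^*_\lambda+1\ge\frac{d-k}2\nu_\lambda(O)\log\lambda-C\sqrt\lambda\gamma_\lambda+\lambda\gamma_\lambda^2-C
 \ge\frac{d-k}2\nu_\lambda(O)\log\lambda-C,
\]
with constants depending on $\varepsilon$. As $\liminf\nu_\lambda(O)\ge1-\varepsilon$, the theorem follows.
\end{proof}

\subsection{Nowhere flat targets}

Let $E$ be nowhere flat. For $z\in\C^d$, $\zeta\in\C$ and $x\in E$, put
\[
 \|z\|=\max(|z'|,|z''|^{1/s}),\quad \delta_\zeta z=(e^\zeta z',e^{s\zeta}z''),\quad
 \Phi_x(z)=(z'-x',z''-T_x(z')).
\]
Note that $\|\delta_\zeta z\|=e^{\re\zeta}\|z\|$. For a continuous plurisubharmonic (psh) function $\varphi$ on $\C^d$, define
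\[
 M_x(\tau)=\max\{\varphi(z):\|\Phi_x(z)\|\le e^\tau\},\qquad N_x(\tau)=M_x(\tau)-M_x(\tau-1).
\]
The function $M_x(\re\zeta)=\max_{\|z\|\le1}\varphi(\Phi_x^{-1}\delta_\zeta z)$ is subharmonic in $\zeta$. Hence $M_x$ is convex, and $N_x$ is nonnegative and nondecreasing.

\begin{prop}\label{prop:psh}
There are $C$ and $\theta\in(0,1]$ such that every continuous psh function $\varphi\ge0$ on $\C^d$ that vanishes on $E$ satisfies
\[
 M_x(\tau)\le CN_x(\tau),\qquad M_x(\tau')\le Ce^{\theta(\tau'-\tau)}M_x(\tau),\qquad x\in E,\ \tau'\le\tau\le0 .
\]
\end{prop}
\begin{proof}
Step (i). We compare nearby base points. Let $x,y\in E$ with $|y'-x'|\le r=e^\tau\le1$. The map $\Psi=\delta_{-\tau}\Phi_y\Phi_x^{-1}\delta_\tau$ is given by
\[
 \Psi(z)=(z'-v',z''-T(z')),\quad v'=\frac{y'-x'}r,\quad T(z')=\frac{(T_y-T_x)(x'+rz')}{r^s}.
\]
By Taylor's theorem the coefficients of $T$ are uniformly bounded. Put
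\[
 v''=T(v')=r^{-s}(\psi(y')-T_x(y')).
\]
Since $\deg T<s$, there is a fixed integer $\ell\ge1$ with $\|\Psi^{\pm1}z\|\le e^\ell\max(1,\|z\|)$. Therefore
\begin{equation}\label{eq:shift}
 M_y(t)\le M_x(t+\ell),\qquad M_x(t)\le M_y(t+\ell),\qquad t\ge\tau .
\end{equation}

Step (ii). We claim that there is an integer $m\ge2\ell+1$ with the following property. For every continuous psh $\varphi$, every $x\in E$ and every $\tau\le0$, some $y\in E$ with $|y'-x'|\le e^\tau$ satisfies
\begin{equation}\label{eq:drop}
 N_y(\tau-m)\le(1-1/m)N_x(\tau+m).
\end{equation}
Suppose not, and take a counterexample $(\varphi,x,\tau)$ for each large $m$. Then $N_x(\tau+m)>0$, since otherwise $y=x$ would do. Define
\[
 V_m(z)=\frac{\varphi(\Phi_x^{-1}\delta_\tau z)-M_x(\tau)}{N_x(\tau+m)},\qquad\text{so that}\quad\max_{\|z\|\le1}V_m=0 .
\]
Let $y\in E$ satisfy $|y'-x'|\le e^\tau$, let $\Psi$ be its map from Step (i), and let $j$ be an integer. If $0\le j\le m-\ell$, then \eqref{eq:shift} gives $V_m\le\ell+j$ on $\{\|\Psi z\|\le e^j\}$. If $-m\le j\le0$, the failure of \eqref{eq:drop} gives $V_m\le\ell+(1-1/m)j$ there. Thus
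\begin{equation}\label{eq:Vm}
 V_m(z)\le\log\max(\|\Psi z\|,e^{-m})+\ell+2\qquad\text{if }\|\Psi z\|\le e^{m-\ell}.
\end{equation}
This includes $\Psi_0=\mathrm{id}$, which corresponds to $y=x$.

Apply Definition \ref{def:flat} repeatedly, each time with a unit vector orthogonal to the vectors already chosen. This yields points $y_1,\dots,y_d$ as above, with maps $\Psi_1,\dots,\Psi_d$, such that
\begin{equation}\label{eq:det}
 |\det(v_1',\dots,v_k')|\ge c,\qquad|\det(v_{k+1}'',\dots,v_d'')|\ge c .
\end{equation}
The $V_m$ are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. So a subsequence converges in $L^1_{\rm loc}$ and a.e.\ to a psh function $V\not\equiv-\infty$ \cite[Theorem 3.2.12]{hor}. We may assume that the $\Psi_i$ converge too. We keep the same notation for their limits, which still satisfy \eqref{eq:det}. By \eqref{eq:Vm},
\begin{equation}\label{eq:V}
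 V(z)\le\log\|\Psi_iz\|+\ell+2,\qquad 0\le i\le d,
\end{equation}
almost everywhere, and hence everywhere by the sub-mean value inequality.

Let $\Psi$ be one of the $\Psi_i$. For each $z$, the function $\zeta\mapsto V(\Psi^{-1}\delta_\zeta\Psi z)-\re\zeta$ is subharmonic on $\C$, or identically $-\infty$. By \eqref{eq:V} it is bounded above, so it is constant. Applying $\partial/\partial\zeta$ at $\zeta=0$, we get $Z_\Psi V=1/2$ in the sense of distributions, where $Z_\Psi$ is the holomorphic vector field
\[
 Z_\Psi=\bigl(z'-v',\ s(z''-T(z'))+DT(z')(z'-v')\bigr).
\]

Let $\mathfrak g$ be the space of holomorphic polynomial vector fields that annihilate $V$. It is closed under brackets, and under brackets with $Z_{\rm id}=(z',sz'')$. It contains
\[
 Z_{\rm id}-Z_\Psi=(v',R(z')),\qquad R(z')=sT(z')-DT(z')(z'-v'),\qquad R(v')=sv''.
\]
The operator $[Z_{\rm id},\cdot\,]$ multiplies $(v',0)$ by $-1$, and it multiplies the homogeneous part of degree $j$ of $(0,R)$ by $j-s$. As $s$ is not an integer, these eigenvalues are distinct. Hence $(v',0)$ and $(0,R)$ both belong to $\mathfrak g$. Their iterated brackets $(0,(v'\cdot\nabla)^jR)$ belong to $\mathfrak g$, and by Taylor's formula so does $(0,R(\cdot+v'))$. This last field equals $(0,sv'')$ at the origin.

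By \eqref{eq:det}, $\mathfrak g$ contains $d$ fields that form a basis of $\C^d$ at the origin, and hence near it. So $\partial V/\partial z_i=0$ near the origin for all $i$. Being real and locally integrable, $V$ is a.e.\ equal to a finite constant there. This contradicts \eqref{eq:V} for $i=0$ and proves the claim.

Step (iii). Given $x_0\in E$ and $\tau_0\le0$, put $\tau_j=\tau_0-2mj$. Obtain $x_{j+1}$ from $x_j$ by applying the claim at $\tau=\tau_j-m$. With $a_j=N_{x_j}(\tau_j)$, we have $a_j\le(1-1/m)^ja_0$. Write $x=x_j$ and $y=x_{j+1}$. By \eqref{eq:shift},
\begin{gather*}
 M_y(\tau+\ell)\ge M_x(\tau)\ge M_x(\tau_j)-ma_j,\\
 N_y(\tau+\ell+1)\le M_x(\tau+2\ell+1)-M_x(\tau)\le ma_j .
\end{gather*}
Since $N_y$ is nondecreasing, it follows that
\[
 M_{x_j}(\tau_j)-M_{x_{j+1}}(\tau_{j+1})\le ma_j+(m+\ell)ma_j\le3m^2a_j .
\]
Now $M_{x_j}(\tau_j)\to0$, because $\varphi$ is continuous and vanishes on $E$. Summing over $j$ gives $M_{x_0}(\tau_0)\le3m^3N_{x_0}(\tau_0)$, the first assertion. It can be rewritten as $M_x(\tau-1)\le(1-\frac1{3m^3})M_x(\tau)$, and iteration gives the second.
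\end{proof}

\begin{lem}\label{lem:markov}
Suppose that $E$ is nowhere flat and $\mu(B(x,r))\ge cr^C$ for $x\in E$, $r\le1$. Let $n\ge2$ and $t=n^{-s/\theta}$, and let $p$ be a polynomial of degree at most $n$. Then the moduli of its coefficients sum to at most $C^n\|p\|_E$, and
\[
 |p(z)-p(x)|\le\frac{C|z-x|}t\|p\|_E\quad(x\in E,\ |z-x|\le t),\qquad\|p\|_E\le n^C\int|p|\,d\mu .
\]
\end{lem}
\begin{proof}
Let $a>\|p\|_E$ and $\varphi=\log^+(|p|/a)$. Then $M_x(\tau)\le sn\tau+O(1)$ as $\tau\to\infty$, so $N_x\le sn$ by convexity. Proposition \ref{prop:psh} gives $M_x(0)\le Cn$, and then $M_x(\tau)\le Cne^{\theta\tau}$ for all real $\tau$. For $z$ in a fixed bounded subset of $\C^d$ we have $\|\Phi_x(z)\|\le C|z-x|^{1/s}$. Letting $a\downarrow\|p\|_E$, we obtain for such $z$
\[
 |p(z)|\le\|p\|_E\exp\bigl(Cn\dist(z,E)^{\theta/s}\bigr).
\]
Cauchy's estimates on the unit polydisc bound the coefficients. The Schwarz lemma on the complex ball of radius $t$ about $x$ bounds $|p(z)-p(x)|$. Consequently $|p|\ge\|p\|_E/2$ on a ball of radius $ct$ centered on $E$, which gives the last inequality.
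\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $n=\lceil2\Lambda\rceil$. By Lemma \ref{lem:markov}, \eqref{eq:osc} holds with the constant radius $\varrho=n^{-C}$ if $C$ is large. The measure given by Proposition \ref{prop:correct} has density at most $C\varrho^{-d}$. So Lemma \ref{lem:red} (ii) yields $J^*_\lambda\le C\log n\le C\log\log\lambda$.

For the lower bound, put $r=(\log\lambda)^{-1/4}$, $t=(\log\lambda)^{-1/3}$ and $g=(1-\dist(\cdot,E)/r)^+$. Let $\eta$ be a Schwartz function with integral one whose Fourier transform is supported in $B(0,1)$. Put $g_t=g*t^{-d}\eta(\cdot/t)$. Then $\|g-g_t\|_\infty\le Ct/r\to0$. By \eqref{eq:mmd} and \eqref{eq:close},
\[
 \left|\int g_t\,d(\nu_\lambda-\mu)\right|\le C\int_{|\xi|\le1/t}|\tilde\nu_\lambda-\tilde\mu|\,d\xi\le Ce^{C/t^2}\lambda^{-1/3}\to0 .
\]
Hence $\nu_\lambda(E_r)\ge\int g\,d\nu_\lambda\to1$. Lemma \ref{lem:red} (i) with $\phi=\log(1/|E_r|)1_{E_r}$ gives $J^*_\lambda\ge c\log\log\lambda$.
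\end{proof}

\subsection{Targets on the line}

Assume the hypotheses of Theorem \ref{thm:line}. A uniformly perfect set has positive capacity and is regular for the Dirichlet problem \cite{pom}. So its Green function
\[
 G(z)=\int\log|z-t|\,\omega(dt)-\log\operatorname{cap}E
\]
is continuous and subharmonic on $\C$, zero on $E$, and positive and harmonic off $E$. We shall use the Bernstein--Walsh inequality $|p(z)|\le\|p\|_Ee^{G(z)\deg p}$ \cite[Section 5.5]{ran}. Let $I$ be the convex hull of $E_1$. Abbreviate $\omega(x,r)=\omega(B(x,r))$ and $\mu(x,r)=\mu(B(x,r))$.

\begin{lem}\label{lem:green}
For $x\in E$ and $0<r\le R\le4|I|$,
\[
 \max_{|z-x|\le r}G(z)\asymp G(x+\mathrm ir)\asymp\omega(x,r),\qquad
 c\left(\frac Rr\right)^\theta\le\frac{\omega(x,R)}{\omega(x,r)}\le C\frac Rr .
\]
\end{lem}
\begin{proof}
The function $G$ is even in $\im z$ and increasing in $|\im z|$. Harnack's inequality gives $|\nabla\log G|\le1/\im z$ in the upper half-plane. This proves the first comparison. With $g(r)=G(x+\mathrm ir)$, it also gives $g(R)\le(R/r)g(r)$ for all $R\ge r$. Proposition \ref{prop:psh} gives $g(r)\le C(r/R)^\theta g(R)$ for $R\le1$, and hence for $R\le4|I|$.

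It remains to compare $g(r)$ with $\omega(x,r)$. Since $G(x)=0$,
\[
 g(r)=\frac12\int\log\left(1+\frac{r^2}{(x-t)^2}\right)\omega(dt)=\int_0^\infty\frac{r^2\,\omega(x,t)}{t(t^2+r^2)}\,dt .
\]
The first expression shows that $\omega(x,r)\le3g(r)$ for all $r$. Splitting the second at $r/L$ and $Lr$, we get
\[
 g(r)\le C(L^{-\theta}+L^{-1})g(r)+2\omega(x,Lr)\log L .
\]
Fix $L$ large and replace $r$ by $r/L$. Then $\omega(x,r)\ge cg(r/L)\ge cg(r)/L$.
\end{proof}

The function $r_n$ in \eqref{eq:rn} is $1$-Lipschitz, and $r_n\ge\dist(\cdot,E)$. By Lemma \ref{lem:green}, $cn^{-1/\theta}\le r_n\le C/n$ on $E$. If $n\asymp n'$, then $r_n\asymp r_{n'}$ on $E$, and so by doubling
\begin{equation}\label{eq:stable}
 \Sigma_{n'}=\Sigma_n+O(1).
\end{equation}
Doubling also gives $\mu(x,r)\ge cr^C$ for $x\in E$ and $r\le1$. Summing over dyadic annuli, we find $\kappa_0\ge1$ with
\begin{equation}\label{eq:doub}
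 \int(1+|x-y|/r)^{-\kappa_0}\mu(dy)\le C\mu(x,r),\qquad x\in E,\ r>0 .
\end{equation}
From now on $n$ is large, and we put
\[
 \kappa=\kappa_0/\theta,\qquad A=\kappa+\pi+\pi/\theta,\qquad N=\lceil An\rceil .
\]

For $x\in I$, let $x^*$ be a nearest point of $E$, so that $r_n(x^*)\le2r_n(x)$. Put $\Theta(x)=n\,\omega(x^*,2r_n(x))\ge1$. We record two estimates. Write $r=r_n(x)$, and for $y\in E$ write $D=r+|x-y|$. Then $r_n(y)\le D$ and $B(y,D)\subset B(x^*,2D)$. Lemma \ref{lem:green} gives $c(D/r_n(y))^\theta\le n\,\omega(y,D)\le C\Theta(x)D/r$, that is,
\begin{equation}\label{eq:compare}
 \frac D{r_n(y)}\le C\left(\frac{\Theta(x)D}r\right)^{1/\theta}.
\end{equation}
The second estimate is
\begin{equation}\label{eq:Theta}
 \Theta(x)\le C(1+nG(x)).
\end{equation}
Indeed, if $|x-x^*|\le r/2$, then $r_n(x^*)\ge r/2$ and $\Theta(x)\le C$. Otherwise $G$ is positive and harmonic within distance $r/2$ of the segment $[x,x+\mathrm ir]$. Harnack's inequality then gives $G(x)\ge cG(x^*+\mathrm ir)\ge c\,\Theta(x)/n$.

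The next lemma provides localized polynomials, both on $E$ and in its gaps.

\begin{lem}\label{lem:needle}
For each $x\in I$ there is a real polynomial $q_x$ of degree at most $N$ with $q_x(x)=1$ and
\[
 |q_x(y)|\le C\left(\frac{r_n(x^*)}{r_n(x)+|x-y|}\right)^\kappa,\qquad y\in E .
\]
\end{lem}
\begin{proof}
Let $r,D$ be as above and $\Theta=\Theta(x)$. Let $F$ be the distribution function of the restriction of $An\,\omega$ to $\R\setminus B(x,r)$. It is continuous. Let $q$ be the monic polynomial with a simple zero at each jump of $\lfloor F\rfloor$. Its degree is at most $N$, and it has no zero in $(x-r,x+r)$.

The function $\Delta=\lfloor F\rfloor-F$ takes values in $[-1,0]$ and is constant on $B(x,r)$. Put
\[
 V(z)=\log|q(z)|-\int\log|z-t|\,dF(t)=\int\log|z-t|\,d\Delta(t).
\]
Integration by parts gives
\[
 |\nabla V(z)|=\left|\int\frac{\Delta(t)-\Delta(x)}{(z-t)^2}dt\right|\le\int_{|t-x|\ge r}\frac{dt}{|z-t|^2}.
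\]
This is at most $\pi/\im z$ in the upper half-plane, and at most $2/r$ when $\re z=x$. Let $w=y+\mathrm ir_n(y)$. Integrating along the polygon with vertices $x$, $x+\mathrm iD$, $y+\mathrm iD$, $w$, and using \eqref{eq:compare}, we obtain
\[
 V(w)-V(x)\le C+\pi\log\frac Dr+\pi\log\frac D{r_n(y)}
 \le C+C\log\Theta+\left(\pi+\frac\pi\theta\right)\log\frac Dr .
\]

For $t\in B(x,r)$ we have $|w-t|\ge cD\Theta^{-1/\theta}$. This is clear if $|x-y|\ge2r$. Otherwise $D\le3r$, and it follows from $|w-t|\ge r_n(y)$ and \eqref{eq:compare}. Since $nG(w)\le C$ and $n\,\omega(x,r)=1$,
\begin{align*}
 \int\log\frac{|w-t|}{|x-t|}\,dF(t)&=An\,(G(w)-G(x))+An\int_{B(x,r)}\log\frac{|x-t|}{|w-t|}\,\omega(dt)\\
 &\le C-AnG(x)+C\log\Theta-A\log\frac Dr .
\end{align*}
The zeros of $q$ are real, so $|q(y)|\le|q(w)|$. Adding the two bounds and using \eqref{eq:Theta}, we get
\[
 |q(y)/q(x)|\le C\Theta^Ce^{-c\Theta}(r/D)^\kappa .
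\]
Finally, \eqref{eq:compare} at the point $x^*$ gives $r\le C\Theta^{1/\theta}r_n(x^*)$. So $q_x=q/q(x)$ has the required properties.
\end{proof}

\begin{lem}\label{lem:mz}
There is $\delta\in(0,1]$, independent of $n$, such that \eqref{eq:osc} holds with $\varrho=\delta r_n$ for all polynomials of degree at most $2N$.
\end{lem}
\begin{proof}
For $x,y\in E$ put $\Gamma(x,y)=1+|x-y|/r_n(x)$. The Lipschitz property of $r_n$ gives the first inequality below, and \eqref{eq:compare}--\eqref{eq:Theta} give the second:
\begin{equation}\label{eq:Gamma}
 \Gamma(x,v)\le\Gamma(x,y)\Gamma(y,v),\qquad\Gamma(y,x)\le C\,\Gamma(x,y)^{1/\theta}.
\end{equation}
Define $p^*(x)=\max_{y\in E}|p(y)|\Gamma(x,y)^{-\kappa}$. Then $|p|\le p^*$ on $E$, and $p^*(y)\le\Gamma(x,y)^\kappa p^*(x)$.

Fix $x\in E$. By Lemma \ref{lem:needle}, $|q_x|\le C$ and $|pq_x|\le Cp^*(x)$ on $E$. On the disc $|z-x|\le r_n(x)$ we have $G\le C/n$, so the same bounds hold there by the Bernstein--Walsh inequality. For $|z-x|\le\delta r_n(x)$, the Schwarz lemma gives $|q_x(z)-1|\le C\delta$ and $|p(z)q_x(z)-p(x)|\le C\delta p^*(x)$. Hence there are $C_1$ and $\delta_0\le\min(1,1/(2C_1))$ such that
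\begin{equation}\label{eq:posc}
 \max_{|z-x|\le\delta r_n(x)}|p(z)-p(x)|\le C_1\delta\,p^*(x),\qquad0<\delta\le\delta_0 .
\end{equation}
It remains to show that $\int p^*d\mu\le C\int|p|d\mu$.

For $y\in E$, let $a(y)$ be the $\mu$-average of $|p|$ over $B(y,\delta_0r_n(y))$. By \eqref{eq:posc}, $|p(y)|\le a(y)+p^*(y)/2$. Multiply by $\Gamma(x,y)^{-\kappa}$ and take the supremum over $y$. This gives $p^*(x)\le2\sup_ya(y)\Gamma(x,y)^{-\kappa}$. For $v\in E\cap B(y,\delta_0r_n(y))$ we have $\Gamma(x,v)\le2\Gamma(x,y)$ and
\[
 \mu(v,r_n(v))\le\mu(y,3r_n(y))\le C\mu(y,\delta_0r_n(y)).
\]
Therefore, using \eqref{eq:Gamma},
\[
 p^*(x)\le C\int\frac{|p(v)|\,\Gamma(x,v)^{-\kappa}}{\mu(v,r_n(v))}\mu(dv)
 \le C\int\frac{|p(v)|\,\Gamma(v,x)^{-\kappa_0}}{\mu(v,r_n(v))}\mu(dv).
\]
Integrate in $x$ and apply \eqref{eq:doub}.
\end{proof}

A single test function will serve for both bounds in Theorem \ref{thm:line}. Define a probability density $f_n$ and a function $\phi_n$ by
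\[
 f_n(x)=\frac1\pi\int\frac{r_n(y)}{r_n(y)^2+(x-y)^2}\,\mu(dy),\qquad\phi_n=\log^+f_n .
\]
Since $r_n(y)+|x-y|\ge r_n(x)$, we have $f_n\le1/r_n$ and $|f_n'|\le4f_n/r_n$. Hence $\phi_n$ is Lipschitz and vanishes outside $I$, and
\begin{equation}\label{eq:phi}
 \phi_n+|\phi_n'|\le5/r_n\ \text{ a.e.},\qquad0\le\phi_n\le C\log n .
\end{equation}
Restricting the integral to $B(x^*,r_n(x^*)/2)$, we also get
\begin{equation}\label{eq:flow}
 f_n(x)\ge c\,\frac{r_n(x^*)\,\mu(x^*,r_n(x^*))}{r_n(x)^2},\qquad x\in I .
\end{equation}

\begin{lem}\label{lem:test}
\textup{(i)} $\int\phi_n\,d\mu=\Sigma_n+O(1)$.

\textup{(ii)} Let $v$ be a Borel function with $0<v\le2$, and let $\nu$ be a positive measure with the same moments of orders $0,\dots,2N$ as $v\mu$. If $\phi$ is Lipschitz, vanishes outside $I$, and satisfies $|\phi'|\le1/r_n$ a.e., then $|\int\phi\,d\nu-\int\phi v\,d\mu|\le C$.
\end{lem}
\begin{proof}
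(i) The lower bound is \eqref{eq:flow} for $x\in E$. For the upper bound, Jensen's inequality and \eqref{eq:phi} give
\[
 \exp\left(\int\phi_nd\mu-\Sigma_n\right)\le\int\frac{r_n(x)e^{\phi_n(x)}}{\mu(x,r_n(x))}\mu(dx)
 \le C\int_\R(1+f_n(z))\int_{Y_z}\frac{\mu(dx)}{\mu(x,r_n(x))}\,dz,
\]
where $Y_z=\{x\in E:|x-z|\le r_n(x)/4\}$. For $x\in Y_z$ we have $|x-z|\le r_n(z)/3$ and $r_n(x)\ge4r_n(z)/5$. Hence $Y_z\subset B(x,r_n(x))$, and the inner integral is at most $1$. Also $Y_z$ is empty for $z$ outside a fixed bounded interval. So the right-hand side is bounded.

(ii) We use the Chebyshev--Markov--Stieltjes inequalities \cite[Section 2.5]{akh} in the following form. Suppose that two positive measures on $\R$ have the same moments up to order $2N$, and one of them has infinite support. Then their distribution functions differ at $x$ by at most the integral of $q^2$, for any real polynomial $q$ of degree at most $N$ with $q(x)=1$.

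Let $x\in I$ and $r^*=r_n(x^*)$. Note that $r_n(x)+|x-y|\ge(r^*+|x^*-y|)/3$ and $2\kappa-1\ge\kappa_0$. By Lemma \ref{lem:needle}, \eqref{eq:doub} and \eqref{eq:flow},
\[
 \int q_x^2v\,d\mu\le C\frac{r^*}{r_n(x)}\,\mu(x^*,r^*)\le Cr_n(x)f_n(x).
\]
Integration by parts now bounds the difference in question by $C\int_I|\phi'|r_nf_n\,dx\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Step (i). We prove the upper bounds. By Lemma \ref{lem:mz} and Proposition \ref{prop:correct}, there is a probability measure $\nu$ on $E_1$ with the same moments as $\mu$ up to order $2N$, whose density satisfies
\[
 f(z)\le\int\frac{1_{\{|z-x|\le\delta r_n(x)\}}}{\delta r_n(x)}\,\mu(dx)\le Cf_n(z).
\]
By \eqref{eq:phi} and Lemma \ref{lem:test} with $v=1$,
\begin{equation}\label{eq:entup}
 \int f\log f\,dx\le\int\phi_n\,d\nu+C\le\Sigma_n+C .
\end{equation}
Take $n=\Lambda$. Then $2N\ge2\Lambda$, so $\lambda\gamma(\nu,\mu)^2\le1$. Lemma \ref{lem:red} (ii) yields $J^*_\lambda\le2\Sigma_\Lambda+C$.

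Step (ii). For the lower bound in \eqref{eq:main}, take $n=\Lambda/(6A)$ and put $w(x)=e^{-\alpha x^2}$. Let $p$ be a real polynomial of degree at most $2N$. By \eqref{eq:mom}, \eqref{eq:close} and Lemma \ref{lem:markov},
\[
 \left|\int pw\,d(\nu_\lambda-\mu)\right|\le C^N\sqrt{(2N)!}\;\lambda^{-1/3}\int|p|w\,d\mu .
\]
The factor in front of the integral is $\lambda^{-1/6+o(1)}$, which is at most $1/n$. By the Hahn--Banach theorem there is $g$ with $|g|\le1/n$ such that $w\nu_\lambda$ and $(1+g)w\mu$ have the same moments up to order $2N$.

By \eqref{eq:phi}, Lemma \ref{lem:test} (ii) applies to these two measures with $\phi=c\,\phi_n/w$. Using also $\phi_n\le C\log n$, we obtain
\[
 \int\phi_n\,d\nu_\lambda\ge\int\phi_n(1+g)\,d\mu-C\ge\Sigma_n-C .
\]
Moreover $\int e^{\phi_n}dP_1\le\int(1+f_n)dP_1\le C$. So Lemma \ref{lem:red} (i) gives $J^*_\lambda\ge2\Sigma_n-C$. In view of \eqref{eq:stable}, this proves \eqref{eq:main}.

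Step (iii). The upper bound in \eqref{eq:maxent} follows from \eqref{eq:entup} with $n=m$. Conversely, let $f$ be any density admissible in \eqref{eq:maxent}, and take $n=m/(4A)$, so that $2N\le m$. The second moment of $f$ is that of $\mu$. Hence the variational formula for entropy and Lemma \ref{lem:test} give
\[
 \int f\log f\,dx\ge\int(\phi_n-x^2)f\,dx-\log\int e^{\phi_n-x^2}dx\ge\Sigma_n-C .
\]
Another use of \eqref{eq:stable} finishes the proof.
\end{proof}

\subsection{Cantor measures}\label{sec:cantor}

\begin{proof}[Proof of Corollary \ref{cor:cantor}]
Let $2\eta$ be the least distance between the intervals $I_1,\dots,I_m$, divided by $\max_i\rho_i$. Then $\dist(I_{\mathbf i},E\setminus I_{\mathbf i})\ge2\eta\rho_{\mathbf i}$, and so
\begin{equation}\label{eq:cyl}
 E\cap B(x,\eta\rho_{\mathbf i})\subset I_{\mathbf i}\subset B(x,\rho_{\mathbf i}),\qquad x\in E\cap I_{\mathbf i}.
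\end{equation}
It follows that $\mu$ is doubling. The set $E$ is uniformly perfect, so Theorem \ref{thm:line} applies. By \eqref{eq:cyl} and Lemma \ref{lem:green}, $c\rho_{\mathbf i}\le\omega(I_{\mathbf i})\le C\rho_{\mathbf i}^\theta$.

Step (i). We need a weak form of the Gibbs property of harmonic measure, which goes back to Carleson \cite{car}. Let $O$ be the open $\eta$-neighborhood of $[0,1]$ in $\C$. By Harnack's inequality, there is $a_{\mathbf i}>0$ such that
\[
 a_{\mathbf i}G\le G\circ S_{\mathbf i}\le C_\eta a_{\mathbf i}G
\]
on $\partial O$. Here and below, $C_\eta$ depends only on $\eta$. All three functions vanish on $E$ and are harmonic in $O\setminus E$, so the inequalities hold throughout $O$. The two differences are nonnegative, zero on $E$ and harmonic elsewhere, hence subharmonic. Comparing Riesz measures gives
\[
 a_{\mathbf i}\,\omega(I_{\mathbf j})\le\omega(I_{\mathbf{ij}})\le C_\eta a_{\mathbf i}\,\omega(I_{\mathbf j})
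\]
for every word $\mathbf j$, including the empty one. So $\ell(\mathbf i)=-\log\omega(I_{\mathbf i})$ satisfies
\begin{equation}\label{eq:add}
 |\ell(\mathbf{ij})-\ell(\mathbf i)-\ell(\mathbf j)|\le C_\eta .
\end{equation}

Now let $\mathbf i$ be an infinite word with independent letters of law $(p_i)$, and let $\mathbf i|j$ be its prefix of length $j$. By \eqref{eq:add}, the sequence $\Ex\,\ell(\mathbf i|j)$ is additive up to an error $C_\eta$. Fekete's lemma shows that $\beta$ exists and that
\begin{equation}\label{eq:beta}
 |\Ex\,\ell(\mathbf i|j)-j\beta|\le C_\eta .
\end{equation}
Jensen's inequality gives $\beta\ge h$, and $\omega(I_{\mathbf j})\ge c\rho_{\mathbf j}$ gives $\beta\le\chi$.

Step (ii). Let $\tau$ be the first $j$ with $\ell(\mathbf i|j)\ge\log n$. This is a bounded stopping time, and $\ell(\mathbf i|\tau)=\log n+O(1)$. Fix $j\ge\max\tau$ and split $\mathbf i|j$ at $\tau$. By \eqref{eq:add} and \eqref{eq:beta},
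\[
 j\beta=\log n+(j-\Ex\tau)\beta+O(1),\qquad\text{so}\qquad\Ex\tau=\beta^{-1}\log n+O(1).
\]
The point $x$ coded by $\mathbf i$ has law $\mu$. By \eqref{eq:cyl} and Lemma \ref{lem:green}, $r_n(x)\asymp\rho_{\mathbf i|\tau}$ and $\mu(x,r_n(x))\asymp p_{\mathbf i|\tau}$. Wald's identity now gives
\[
 \Sigma_n=\Ex\log\frac{p_{\mathbf i|\tau}}{\rho_{\mathbf i|\tau}}+O(1)=(\chi-h)\,\Ex\tau+O(1).
\]
Together with \eqref{eq:main}, this proves both formulas.

Step (iii). Take $S_i(x)=\rho\,(x+2i-2)$ with $\rho=1/(2m-1)$. Then $\eta=1/2$ for every $m$. The estimate \eqref{eq:beta} remains valid when some weights vanish, so $\beta$ is a continuous function on the closed simplex of weights. Let $\beta_i$ be its value at the $i$-th vertex.

Since $G$ dominates the Green function of $[0,1]$, we have $G(\mathrm ir)\ge c\sqrt r$ for $r\le1$. By Lemma \ref{lem:green} and \eqref{eq:cyl} at $x=0$, it follows that $\beta_1\le\frac12\log(2m-1)$. On the other hand, $\omega(I_i)\le1/m$ for some $i$, and then $\beta_i\ge\log m-C_{1/2}$ by \eqref{eq:beta}. Thus $\beta_i>\beta_1$ if $m$ is large.

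Choose positive weights close to the first vertex, and form a second measure by exchanging $p_1$ and $p_i$. The two measures have the same $h$ and $\chi$, with $h<\chi$, but different values of $\beta$. The map of $E$ that exchanges the letters $1$ and $i$ in every code is bi-Lipschitz and carries one measure to the other.
\end{proof}

\end{document}
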